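\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Ab}{\operatorname{Ab}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\lead}[1]{\smallskip\noindent\textbf{#1}}

\title{Short Proofs for Constructive Control\\
under Nearly Single-Peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang (ECAI 2020) studied \textsc{Constructive Control by Adding/Deleting
Votes} (CCAV/CCDV) in $k$-axes and $k$-candidates partition ($k$-CP)
single-peaked elections. We give simpler proofs of all eight theorems of that
paper, in the unique-winner model in which they are stated. A single reduction
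from \textsc{Set Cover} shows that CCAV and CCDV are NP-hard for Maximin and
for every Copeland$^\alpha$, even in elections that are both $2$-axes and
$2$-CP. A single packing lemma gives the hardness results for $r$-approval
(CCAV for $r\ge4$ in $3$-CP elections, CCDV for $r\ge3$ in elections that are
both $2$-axes and $2$-CP) and for Condorcet (in $3$-CP elections). The
fixed-parameter algorithms for $k$-axes elections use only ordinary integer
programs and do not need the axes as input. Finally, we recognize $2$-axes
elections with $n$ votes and $m$ candidates in $O(n^2m^3)$ time, without using
forbidden substructures.
\end{abstract}

\noindent\textbf{Keywords:} election control, single-peaked, NP-hard, approval,
Condorcet, Copeland, Maximin

\section{Introduction}

In \textsc{Constructive Control by Adding Votes} (CCAV) and
\textsc{Constructive Control by Deleting Votes} (CCDV), introduced by
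Bartholdi, Tovey, and Trick~\cite{BTT}, a chair tries to make a chosen
candidate win by adding or deleting few votes. Both problems are NP-hard for
many voting correspondences, and both often become easy when the votes are
single-peaked~\cite{BBHH,FHHR}. Yang~\cite{Yang} asked how much of this
tractability survives when the votes, or the candidates, can be split into $k$
groups that are each single-peaked. Such elections are called $k$-axes and
$k$-CP elections, respectively.

The main result of~\cite{Yang} is a classification for $r$-approval, Condorcet,
Copeland$^\alpha$, and Maximin, spread over seven theorems. An eighth theorem
gives an algorithm for recognizing $2$-axes elections. This paper proves all
eight by shorter arguments.

\subsection{Related Work}

For Copeland$^\alpha$ and Maximin, Yang~\cite{Yang} uses six reductions,
depending on the problem, the domain, and the correspondence. They have two,
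three, or four candidates per element of an exact cover instance. For two of
them the correctness proof is cited from work on single-peaked
width~\cite{YG14,Thesis}. We take two ideas from these reductions: opposite
votes cancel on most pairs of candidates, and the order within a pair records
whether an element belongs to a set. What we add is one vote that shifts the
pairs by one position. It makes gadgets with majority cycles unnecessary and
lets one construction cover every case.

For $r$-approval and Condorcet, Yang~\cite{Yang} gives four more reductions
from exact cover, one of which needs a decomposition lemma for $3$-regular
bipartite graphs. We keep the way these reductions turn disjointness into
scores, but start from independent sets in graphs of maximum degree three, as
Yang and Guo~\cite{YG17} did for multi-peaked elections. Our packing lemma
combines two standard devices: subdividing edges an even number of
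times~\cite{Poljak}, and laying the resulting paths along a grid
drawing, as in~\cite{CCJ}. Our two fixed-parameter algorithms are streamlined
versions of Yang's.

Recognizing $k$-axes elections is NP-hard for $k\ge3$~\cite{ELP}. For $k=2$ we
know of two proofs of tractability, by Yang~\cite{Yang} and by Kraiczy and
Elkind~\cite{KE}, who treat other domains as well. Both use the forbidden
substructures of Ballester and Haeringer~\cite{BH}, a case distinction, and
2SAT. We keep only 2SAT. Building an axis along one guiding vote is an idea used
by Fitzsimmons and Lackner~\cite{FL}, and our Lemma~\ref{lem:cube} is closely
related to the description of all axes of a single-peaked election by Doignon
and Falmagne~\cite{DF}.

\subsection{Our Contributions}

Table~\ref{tab} lists the results on control and their counterparts in the full
version of~\cite{Yang}.

\begin{itemize}
\item One construction replaces the six reductions for Copeland$^\alpha$ and
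Maximin. It gives hardness in the intersection of the two domains.
\item One packing lemma reduces each of the other four hardness proofs to a
paragraph. For CCDV under $r$-approval, the proof in~\cite{Yang} completes the
approval sets to rankings separately for each domain. We give one completion
that lies in both.
\item The algorithm for Condorcet no longer needs integer programming with
piecewise linear functions, and it no longer needs the axes as input.
\item Recognition of $2$-axes elections follows from one elementary lemma. The
running time improves from $O(n^2m^3(n+m))$ to $O(n^2m^3)$.
\end{itemize}

No lemma of~\cite{Yang} and no earlier result on elections is assumed. Like the
theorems of~\cite{Yang}, ours concern the unique-winner model. We do not address
the closing remark of that paper on the nonunique-winner model.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
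\toprule
Correspondence & Problem & Domain & Result & Here & In~\cite{Yang}\\
\midrule
$r$-approval & CCAV & $k$-axes & FPT in $k+r$ & Thm.~\ref{t:appfpt} & 3.1\\
$r$-approval, $r\ge4$ & CCAV & $3$-CP & NP-hard & Thm.~\ref{t:appav} & 3.3\\
$r$-approval, $r\ge3$ & CCDV & $2$-axes and $2$-CP & NP-hard
 & Thm.~\ref{t:appdv} & 3.5\\
Condorcet & both & $k$-axes & FPT in $k$ & Thm.~\ref{t:confpt} & 4.2\\
Condorcet & both & $3$-CP & NP-hard & Thm.~\ref{t:conhard} & 4.3\\
Copeland$^\alpha$, Maximin & both & $2$-axes and $2$-CP & NP-hard
 & Thm.~\ref{t:cop} & 4.4, 4.5\\
\bottomrule
\end{tabular}
\caption{Results on control. ``$2$-axes and $2$-CP'' denotes the intersection
of the two domains. Hardness carries over to larger $k$, since the domains grow
with $k$.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$.

\lead{Election.} An election consists of a set of candidates and a multiset of
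votes, each a linear order $\succ$ of the candidates. Let $N(c,c')$ count the
votes with $c\succ c'$. Candidate $c$ \emph{beats} $c'$ if $N(c,c')>N(c',c)$,
and \emph{ties} $c'$ if the two numbers are equal. A \emph{top segment} of a
vote is the set of its first $i$ candidates, for some $i$.

\lead{Voting correspondence.} Under \emph{$r$-approval}, a candidate gets a
point from each vote that has it among the first $r$. Under
\emph{Copeland$^\alpha$}, for rational $0\le\alpha\le1$, it gets $1$ for each
candidate it beats and $\alpha$ for each it ties. The \emph{Maximin} score of
$c$ is $\min_{c'\ne c}N(c,c')$. In each case the highest score wins. Under
\emph{Condorcet}, a candidate is the unique winner exactly when it beats all
others.

\lead{Nearly single-peaked elections.} An \emph{axis} is a linear order of the
candidates. A vote is \emph{single-peaked} on an axis if, among any three
candidates, it does not rank last the one that lies between the other two.
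Equivalently, all its top segments are intervals of the axis. An election is
\emph{$k$-axes} if there are $k$ axes such that each vote is single-peaked on
one of them. It is \emph{$k$-CP} if the candidates can be split into at most $k$
parts, each with its own axis, such that each vote restricted to each part is
single-peaked on that part's axis.

Call two axes \emph{twins} if the candidates can be split into sets $A$ and $B$
such that the axes agree on $A$ and agree on $B$. Appending the same sequence
of new candidates to both axes preserves this property. Since single-peakedness
is preserved under restriction, we have the following.

\begin{observation}\label{o:twin}
If each vote is single-peaked on one of two twin axes, then the election is
$2$-axes, and it is $2$-CP with parts $A$ and $B$.
\end{observation}

For an interval $S$ of an axis, let $\rho_S$ be the vote that starts at the left
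end of $S$, runs to the right end of the axis, and then lists the remaining
candidates from right to left. It is single-peaked on that axis and has $S$ as
a top segment.

\lead{Problem formulation.} Both problems have a distinguished candidate $p$ and
a positive integer $\ell$ in the input.

\begin{center}
\begin{tabular}{lp{0.8\textwidth}}
\toprule
CCAV & Given registered and unregistered votes, can $p$ be made the unique
winner by adding at most $\ell$ unregistered votes to the registered ones?\\
\midrule
CCDV & Given an election, can $p$ be made the unique winner by deleting at most
$\ell$ votes?\\
\bottomrule
\end{tabular}
\end{center}

\noindent For CCAV, a domain restriction applies to the registered and
unregistered votes together.

\lead{Classical results.} A problem is FPT in a parameter $k$ if inputs of
length $L$ can be decided in time $f(k)L^{O(1)}$ for a computable $f$. We use
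the following facts.
\begin{enumerate}
\item[(F1)] \textsc{Set Cover} is NP-hard~\cite{Karp}. So is
\textsc{Independent Set} in planar graphs of maximum degree at most
three~\cite{GJ}.
\item[(F2)] A planar graph with vertex set $V$ can be drawn in polynomial time,
with integer coordinates of magnitude $O(|V|)$, as follows. Vertices are
disjoint horizontal segments. Each edge is a vertical segment that joins the
segments of its ends and meets no other vertex segment~\cite{RT}.
\item[(F3)] Feasibility of integer linear programs is FPT in the number of
variables~\cite{Lenstra}.
\item[(F4)] A partition of a finite partial order into the fewest chains can be
found in polynomial time, by bipartite matching~\cite{Fulkerson}.
\item[(F5)] 2SAT is solvable in linear time~\cite{APT}.
\end{enumerate}

\section{$r$-Approval}

We begin with the tractable case.

\begin{theorem}\label{t:appfpt}
For $r$-approval, CCAV in $k$-axes elections is FPT in $k+r$.
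\end{theorem}

\begin{proof}
Discard the unregistered votes that do not approve $p$, as they never help.
Each remaining one approves an interval of length $r$ containing $p$ on one of
the $k$ axes, so at most $kr$ different sets are approved. For each such set,
let an integer variable count the added votes that approve it. The supply of
votes, the budget, and the condition that $p$ outscores each rival are linear
constraints. Apply (F3).
\end{proof}

The hardness results for $r$-approval and Condorcet all come from the next
lemma, which is proved in the Appendix. A \emph{packing} is a family of pairwise
disjoint sets.

\begin{lemma}\label{lem:pack}
For each fixed $s\ge3$, the following problem is NP-hard. The input is a set
$X$ with twin axes $\lhd_1,\lhd_2$, a family $\F$ of $s$-subsets of $X$, each an
interval of $\lhd_1$ or of $\lhd_2$, and an integer $t$ with $4\le t<|\F|$. The
question is whether $\F$ contains a packing of size $t$.
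\end{lemma}

In each reduction below, every $S\in\F$ gives one \emph{set vote}, built from
$\rho_S$. For $c\in X$, let $\cov(c)$ be the number of set votes in the final
election whose set contains $c$. These votes form a packing exactly when
$\cov(c)\le1$ for all $c$.

\begin{theorem}\label{t:appav}
For each fixed $r\ge4$, CCAV for $r$-approval is NP-hard in $3$-CP elections.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:pack} with $s=r-1$. Append new elements to both axes until
$r$ divides $|X|$, and cut $\lhd_1$ into intervals of length $r$. The
candidates are $X\cup\{p\}$. For each of these intervals $I$, register $t-2$
copies of $\rho_I$ with $p$ put last. For each $S\in\F$, there is an
unregistered vote $\rho_S$ with $p$ put first. Set $\ell=t$. The election is
$3$-CP with parts $A$, $B$, $\{p\}$.

After $j\le t$ votes are added, $p$ has score $j$ and each $c\in X$ has score
$t-2+\cov(c)$. If $j=0$, then $p$ loses. Otherwise some $\cov(c)$ is positive,
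so $p$ wins uniquely if and only if $j=t$ and $\cov(c)\le1$ for all $c$.
\end{proof}

\begin{theorem}\label{t:appdv}
For each fixed $r\ge3$, CCDV for $r$-approval is NP-hard in elections that are
both $2$-axes and $2$-CP.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:pack} with $s=r$. Append the sequence $D,p,D'$ to both axes,
where $D$ and $D'$ each consist of $r-1$ new candidates. Create the vote
$\rho_S$ for each $S\in\F\cup\{D\cup\{p\},\,D'\cup\{p\}\}$, and set
$\ell=|\F|-t$. Observation~\ref{o:twin} gives both domain restrictions.

$(\Rightarrow)$ Given a packing of size $t$, delete all other set votes. Then
$p$ has score $2$ and every rival has score at most $1$.

$(\Leftarrow)$ The score of $p$ is at most $2$. If $p$ wins uniquely, every
rival has score at most $1$. So the remaining set votes, of which there are at
least $t$, form a packing.
\end{proof}

\section{Condorcet Consistent Voting}

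Under Condorcet, a vote $\pi$ matters only through the set $\Ab(\pi)$ of
candidates it ranks above $p$. As in~\cite{Yang}, we use the fact that these
sets form few chains.

\begin{theorem}\label{t:confpt}
For Condorcet, CCAV and CCDV in $k$-axes elections are FPT in $k$, even if the
axes are not given.
\end{theorem}

\begin{proof}
Call a vote \emph{optional} if the chair may add or delete it. If $\pi$ is
single-peaked on an axis, then $\Ab(\pi)$ and $\Ab(\pi)\cup\{p\}$ are intervals.
So $\Ab(\pi)$ is empty or is an interval next to $p$, on its left or its right.
The sets $\Ab(\pi)$ are therefore covered by $2k$ chains under inclusion. Using
(F4), split the optional votes into $w\le2k$ lists, each with increasing sets
$\Ab(\pi)$.

Let $x_j$ be the number of votes from list $j$ in the final election. Taking
the first $x_j$ is best for $p$ against every rival $c$. Suppose $n_{j,c}$ votes
of list $j$ prefer $p$ to $c$. These come first in the list, so the chosen votes
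contribute $\min\{x_j,\,2n_{j,c}-x_j\}$ to $N(p,c)-N(c,p)$. Let $\mu_c$ be the
contribution of the registered votes in CCAV, and let $\mu_c=0$ in CCDV. A sum
of minima is the minimum over all choices of one term from each. Hence $p$ beats
$c$ if and only if
\[
\mu_c+\sum_{j\in J}x_j+\sum_{j\in[w]\setminus J}(2n_{j,c}-x_j)\ge1
\qquad\text{for all }J\subseteq[w].
\]
Require each $x_j$ to lie between $0$ and the length of list $j$. Require
$\sum_jx_j\le\ell$ for CCAV, and $\sum_jx_j\ge n-\ell$ for CCDV with $n$ votes.
This program has at most $2k$ variables and at most $4^k$ inequalities per
rival, so (F3) applies.
\end{proof}

\begin{theorem}\label{t:conhard}
For Condorcet, CCAV and CCDV are NP-hard in $3$-CP elections.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:pack} with $s=3$. In the votes below that are not set votes,
$X$ is ranked in the order $\lhd_1$. Both elections are $3$-CP: the parts are
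$A$, $B$, and the one or two candidates outside $X$.

\lead{CCAV.} Register $t-3$ votes $X\succ p$. For $S\in\F$, the unregistered
vote is $\rho_S$ with $p$ inserted directly after $S$. Set $\ell=t$. After
$j\le t$ votes are added,
\[
N(p,c)-N(c,p)=j-t+3-2\cov(c)\qquad(c\in X).
\]
This is negative if $j=0$. Otherwise some $\cov(c)$ is positive, so $p$ beats
everyone if and only if $j=t$ and $\cov(c)\le1$ for all $c$.

\lead{CCDV.} For $S\in\F$, the set vote is $\rho_S$ with $q\succ p$ inserted
directly after $S$, where $q$ is a new candidate. Add two votes
$p\succ q\succ X$ and $t-1$ votes $X\succ p\succ q$. Set $\ell=|\F|-t$. At least
$t$ set votes remain after the deletions. So $p$ beats $q$ if and only if
exactly $t$ set votes and all $t+1$ other votes remain. In that case
$t-1+\cov(c)$ of the $2t+1$ votes prefer $c\in X$ to $p$, and $p$ beats $c$ if
and only if $\cov(c)\le1$.
\end{proof}

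We turn to Copeland$^\alpha$ and Maximin. In the next construction nearly all
pairs tie. Candidate $p$ has two wins and no loss, and each element $i$ has a
candidate $b_i$ that keeps up with $p$ unless $i$ is covered.

\begin{theorem}\label{t:cop}
For Maximin, and for Copeland$^\alpha$ with any rational $0\le\alpha\le1$, CCAV
and CCDV are NP-hard in elections that are both $2$-axes and $2$-CP.
\end{theorem}

\begin{proof}
Take a \textsc{Set Cover} instance: a family $\Sc$ of subsets of $[n]$, with
$n\ge1$, and an integer $1\le\kappa<|\Sc|$. The question is whether some
$\kappa$ members of $\Sc$ cover $[n]$.

\lead{Candidates.} Let $A=\{a_0,\dots,a_{n+1}\}$ and $B=\{p,b_1,\dots,b_n\}$.
There are $m=2n+3$ candidates.

\lead{Votes.} For $S\subseteq[n]$, define an \emph{up vote} and a \emph{down
vote},
\begin{align*}
\up S&:\quad p\succ a_0\succ\{a_1,b_1\}\succ\dots\succ\{a_n,b_n\}\succ a_{n+1},\\
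\dn S&:\quad a_{n+1}\succ\{a_n,b_n\}\succ\dots\succ\{a_1,b_1\}\succ a_0\succ p,
\end{align*}
where in both $a_i\succ b_i$ if and only if $i\in S$. There is one more down
vote,
\[
\omega:\quad b_n\succ a_{n+1}\succ b_{n-1}\succ a_n\succ\dots\succ
b_1\succ a_2\succ p\succ a_1\succ a_0 .
\]
It differs from $\dn\emptyset$ exactly in ranking $p$ above $a_0$ and $a_1$, and
$b_i$ above $a_{i+1}$ for each $i\in[n]$.

For Maximin and Copeland$^1$, put $\varepsilon=1$ and $\omega'=\up[n]$. For
Copeland$^\alpha$ with $\alpha<1$, put $\varepsilon=0$ and
$\omega'=\up\emptyset$. The instances are as follows.
\begin{itemize}
\item CCAV: register $\omega$, $\omega'$, and $\kappa$ copies of $\dn[n]$. The
unregistered votes are $\up S$ for $S\in\Sc$, and $\ell=\kappa$.
\item CCDV: the votes are $\omega$, $\omega'$, $\kappa$ copies of $\up[n]$, and
$\dn S$ for $S\in\Sc$. Here $\ell=|\Sc|-\kappa$.
\end{itemize}

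\lead{Axes.} Every up vote interleaves the sequences $(a_0,\dots,a_{n+1})$ and
$(p,b_1,\dots,b_n)$. Every down vote, including $\omega$, interleaves their
reversals. So the up votes and the down votes are single-peaked, respectively,
on
\[
(a_{n+1},\dots,a_0,\;p,b_1,\dots,b_n)\quad\text{and}\quad
(p,b_1,\dots,b_n,\;a_{n+1},\dots,a_0).
\]
These axes are twins, and Observation~\ref{o:twin} applies.

\lead{Correctness.} Let the final election have $u$ up votes and $d$ down votes.
In both problems the budget ensures that $u\le\kappa+1\le d$.

Suppose $u<d$. Then $p$ is beaten by every rival except possibly $a_0$ and
$a_1$, while $a_{n+1}$ beats every rival except possibly $b_n$. Their Copeland
scores are at most $2$ and at least $2n+1$, respectively. The Maximin score of
$p$ is at most $N(p,a_{n+1})=u$. That of $a_{n+1}$ is at least $d-1\ge u$, since
it is first in all down votes other than $\omega$. So $p$ is not the unique
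winner.

Suppose $u=d$ and $\omega$ was deleted. Then $p$ and $a_{n+1}$ both tie
everyone, and again $p$ is not the unique winner.

In the remaining case, the final election consists of $\omega$, $\omega'$, the
$\kappa$ copies, and the votes of exactly $\kappa$ members of $\Sc$. Any
$\kappa$ members can be obtained in this way. Let $\cov(i)$ count the chosen
members that contain $i$. Of the $2\kappa+2$ votes,
\begin{equation}\label{eq:ab}
N(a_i,b_i)=\kappa+\varepsilon+\cov(i)\qquad(i\in[n]).
\end{equation}
On all other pairs the up and down votes cancel, except where $\omega$ differs
from $\dn\emptyset$. So $p$ beats $a_0$ and $a_1$, each $b_i$ beats $a_{i+1}$,
and the remaining pairs tie. In particular, every $a_j$ has a loss and at most
one win.

Under Copeland$^\alpha$, the score of $p$ is $z=2+\alpha(m-3)$, and every $a_j$
has score at most $z-1$. The score of $b_i$ is $z-1$, $z-1+\alpha$, or $z$,
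according as it loses to, ties, or beats $a_i$. Under Maximin, $p$ has score
$\kappa+1$, and a rival scores less if and only if it is beaten. For $b_i$ this
means being beaten by $a_i$.

Thus for $\varepsilon=1$, $p$ wins uniquely if and only if each $a_i$ beats
$b_i$. For $\varepsilon=0$, it does so if and only if each $a_i$ beats or ties
$b_i$. Both conditions say that $N(a_i,b_i)\ge\kappa+1+\varepsilon$ for all $i$.
By~\eqref{eq:ab}, this holds exactly when the chosen sets cover $[n]$.
\end{proof}

\section{Recognition of Nearly Single-Peakedness}

Once we know one vote on an axis, each further vote on that axis only fixes
some bits in an encoding of the axis.

Assume there are $m\ge3$ candidates, since otherwise every election is
single-peaked. Fix a vote $\sigma$ and name the candidates so that $\sigma$ is
$1\succ2\succ\dots\succ m$. The axes on which $\sigma$ is single-peaked are
those obtained by starting with $1$ and attaching $2,\dots,m$ in turn at the
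left or right end. Let $s_j\in\mathbb{Z}_2$ be the side chosen for $j$, and put
$\delta_j=s_j+s_{j+1}$ for $2\le j<m$. Every vector
$\delta\in\mathbb{Z}_2^{m-2}$ arises, and it determines the axis up to reversal.
Let $Q_\sigma(\pi)$ be the set of vectors $\delta$ on whose axis the vote $\pi$
is single-peaked.

\begin{lemma}\label{lem:cube}
The set $Q_\sigma(\pi)$ is empty or is defined by fixing the values of some
coordinates of $\delta$. This description can be computed in $O(m^3)$ time.
\end{lemma}

\begin{proof}
Among candidates $h<i<j$, the middle one on the axis is $i$ if $s_i=s_j$, and is
$h$ otherwise. So $\pi$ is single-peaked on the axis if and only if every such
triple satisfies
\[
\delta_i+\dots+\delta_{j-1}=s_i+s_j=
\begin{cases}
0&\text{if $\pi$ ranks $h$ last of the three},\\
1&\text{if $\pi$ ranks $i$ last of the three}.
\end{cases}
\]
A triple in which $\pi$ ranks $j$ last gives no equation.

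Suppose $h<i<j$ gives an equation. Then $\pi$ ranks $j$ above some $g\le i$. So
for every $i'$ with $i<i'<j$, the triple $g<i'<j$ also gives an equation. The
system therefore prescribes $\delta_{i'}+\dots+\delta_{j-1}$ for all
$i\le i'<j$, and hence each of $\delta_i,\dots,\delta_{j-1}$. Consequently, if
the system is solvable, every coordinate occurring in it has a forced value,
and the others are free.

There are $O(m^3)$ equations, each on two of the variables $s_j$. A graph search
finds a solution or a contradiction, and the forced values are read off from
any solution.
\end{proof}

\begin{theorem}\label{t:rec}
Whether an election with $n$ votes and $m$ candidates is $2$-axes can be decided
in $O(n^2m^3)$ time.
\end{theorem}

\begin{proof}
Fix any vote $\sigma$ of the election. If two axes suffice, we may assume that
$\sigma$ is single-peaked on the first and some vote $\tau$ on the second. (If
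the second serves no vote, replace it by the first.) Try all $n$ choices of
$\tau$. Encode the first axis by a vector $\delta$ relative to $\sigma$, and the
second by a vector $\delta'$ relative to $\tau$. With a Boolean variable $x_\pi$
for each vote $\pi$, we must satisfy
\[
x_\pi\Rightarrow\delta\in Q_\sigma(\pi)
\qquad\text{and}\qquad
\neg x_\pi\Rightarrow\delta'\in Q_\tau(\pi).
\]
By Lemma~\ref{lem:cube}, each right-hand side is false or is a conjunction of
fewer than $m$ literals. This is a 2SAT formula with $O(nm)$ clauses. Building
it and solving it by (F5) takes $O(nm^3)$ time for each $\tau$.
\end{proof}

\section{Conclusion}

The hardness results of~\cite{Yang} follow from two constructions,
Lemma~\ref{lem:pack} and the election in Theorem~\ref{t:cop}. Its algorithms
need only ordinary integer programming and 2SAT. Our arguments do not settle the
cases left open there: CCAV and CCDV for Condorcet in $2$-CP elections, and for
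Copeland$^\alpha$ with $\alpha<1$ in single-peaked elections.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
By (F1), it is NP-hard to decide whether a planar graph $G=(V,E)$ of maximum
degree at most three has an independent set of size $\kappa$. We may assume
$E\ne\emptyset$ and $1\le\kappa\le|V|$. Let $h\ge3$ be an integer, fixed below.

\lead{Sets.} For each edge, create a \emph{path} of disjoint groups
$P_0,\dots,P_{2h}$ of new elements. Groups of even index have one element, and
groups of odd index have $s-1$. The $2h$ sets $P_{i-1}\cup P_i$ are the
\emph{links} of the edge. Assign $P_0$ to one end of the edge and $P_{2h}$ to
the other. For each vertex $v$, let $S_v$ consist of the $\deg(v)$ elements
assigned to $v$ and $s-\deg(v)$ new ones. Let $X$ be the set of all elements,
let $\F$ consist of all links and all sets $S_v$, and put $t=\kappa+h|E|$. Then
$4\le t<|\F|$.

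$(\Rightarrow)$ Given an independent set of size $\kappa$, take $S_v$ for each
of its vertices. On every path at least $2h$ consecutive groups remain unused,
and they form $h$ disjoint links. This gives a packing of size $t$.

$(\Leftarrow)$ Given a packing of size $t$, let $W$ be the set of vertices $v$
with $S_v$ in the packing, and let $e(W)$ count the edges inside $W$. An edge
contributes at most $h$ links. If both its ends lie in $W$, only $2h-1$ groups
are available, so it contributes at most $h-1$. Hence $|W|-e(W)\ge\kappa$.
Removing from $W$ one end of each edge inside $W$ leaves an independent set of
size at least $\kappa$.

\lead{Axes.} Planarity is used only in this step. Draw $G$ as in (F2), multiply
all heights by $3$, and thicken each vertex segment upwards into a box of height
$1$. The boxes are disjoint. Each edge now runs from the top of one box to the
bottom of another, has length at least $2$, and has no interior point in a box.
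Choose the least $h\ge3$ such that no edge is longer than $2h$.

We place the elements at integer points, allowing several at one point. On each
edge, put $P_0$ and $P_{2h}$ at the ends to which they are assigned. Put the
other groups at interior points, so that successive groups differ in height by
at most $1$. Put the remaining elements of $S_v$ in the box of $v$. Then $S_v$
is exactly the set of elements in that box.

Fix a linear order $<$ of $X$ in which each path is listed consecutively, group
by group. For $j=1,2$, let $\lhd_j$ sort the elements by $\lfloor(y+j)/2\rfloor$,
then by $x$, and then by $<$, where $(x,y)$ is the position of the element. On
the elements of even height, both axes sort by $y$, then $x$, then $<$. The same
holds on the elements of odd height. So the axes are twins.

Any two consecutive heights form one class of the first sorting key, for one of
the two axes. The set $S_v$ consists of all elements of such a class with $x$ in
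a given range. A link lies in one such class, has a single value of $x$, and is
an interval of $<$. So every member of $\F$ is an interval of one of the axes.
The whole construction takes polynomial time.
\end{proof}

\end{document}
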